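# The Price of Connectivity in the γ-Connected Assignment Problem on Highly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each vertex of an $n$-vertex graph has a nonnegative profit for each of $k$ colors, and no color may induce more than $\gamma$ components. We ask how much profit this constraint destroys when the graph is $\kappa$-connected, with $\kappa\ge C_0\ln^2 n$ for an absolute constant $C_0$. A randomized polynomial algorithm loses a factor of only $O(\max\{1,k\Lambda/\kappa\})$, where $\Lambda=\ln\ln(16n/\gamma)$. When $n/\gamma\ge(\kappa k)^4$, there are instances in which every feasible assignment loses a factor of this order. We also show that the double logarithm is a computational threshold. For $\gamma=1$ and $k$-connected graphs with $k\ge C_0\ln^2 n$ colors, the best polynomial-time approximation ratio is $\Theta(\log\log n)$, unless NP has randomized quasi-polynomial algorithms.

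**Keywords:** Assignment, Vertex Connectivity, Domination, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices, let $K=\{1,\dots,k\}$ be a set of colors, and let $1\le\gamma\le n$ be an integer. An assignment of colors to vertices is *γ-connected* if every color induces at most $\gamma$ components. Poggi de Aragão and Uchoa [15] introduced the problem of finding the best such assignment (γ-CAP).

We use its profit form: giving color $q$ to vertex $i$ earns $b_{iq}\ge0$, and the total is to be maximized. A cost matrix is put in this form by setting $b_{iq}=\max_{q'}c_{iq'}-c_{iq}$. If the colors have different limits $\gamma_q$, our algorithm applies with the smallest one.

**Example 1** *The machines of a network are rented to $k$ tenants, who bid for each machine. Tenants do not relay each other's traffic, so the machines of one tenant must form at most $\gamma$ connected groups. The network survives any $\kappa-1$ machine failures. How many tenants can it host before this rule takes away a noticeable part of the revenue?*

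Without the constraint, each vertex takes its best color and the profit is $U=\sum_i\max_q b_{iq}$. The *price of connectivity* is $U$ divided by the optimum of γ-CAP. It is at most $k$, since one color may take the whole graph.

The parameter $\gamma$ was introduced in [15] to bring the optimum closer to the unconstrained one. The experiments there also found dense graphs much easier than grids. We determine what connectivity and additional components are worth in the worst case. Throughout, κ-connected means κ-vertex-connected, $C_0$ is a large absolute constant, and
$$\Lambda=\ln\ln(16n/\gamma)\ge1 .$$
For $\kappa\ge C_0\ln^2n$ we prove the following.

1. The price of connectivity is $O(\max\{1,k\Lambda/\kappa\})$. If $2\le k\le\kappa$, the fraction of $U$ that is lost is $O\big(\min\{1,\frac k\kappa(\Lambda+\ln\frac\kappa k)\}\big)$. Both bounds are attained in randomized polynomial time (Theorem 4).
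2. Both bounds are tight up to constant factors when $n/\gamma\ge(\kappa k)^4$ (Theorem 1).
3. For $k=\kappa$ and $\gamma=1$, the resulting approximation ratio $O(\log\log n)$ is optimal up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$ (Theorem 2).

In the range of item 2, the worst-case loss therefore vanishes exactly when $k=o(\kappa/\Lambda)$. Also, allowing $\sqrt n$ components per color instead of one changes the worst-case price by only a constant factor.

The term price of connectivity comes from Bei et al. [2]. Bei et al. [3] study its utilitarian version, with normalized profits, on classes such as trees, paths and cycles. The case where $\gamma=1$ and each vertex has one profitable color is the maximization form of convex recoloring (see Moran and Snir [14]).

For highly connected graphs, the closest work concerns connected dominating sets. Censor-Hillel et al. [4] find $\Omega(\kappa/\log^2n)$ disjoint ones, which implies a price of $O(\max\{1,k\log^2n/\kappa\})$. Some κ-connected graphs have only $O(\kappa/\log n+1)$ disjoint ones [5], so that route cannot replace $\log^2n$ by anything below $\log n$. We pass this barrier by letting each set miss each vertex with a small probability.

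Section 2 gives the lower bounds. Section 3 groups vertices into stars whose random samples stay connected. Section 4 serves one color with a small part of such a sample. Section 5 shows that the unused part can be handed on to the other colors.

## 2 Lower Bounds and Complexity

### 2.1 A Class of Instances

A *gadget* is a set $Q$ with $|Q|>\kappa$, together with a list of $M$ subsets called *ports*, each of size at least $\kappa$. It has *type* $(s,\eta)$ if every set of at most $s$ elements is disjoint from at least $\eta M$ ports. We compose a gadget with itself along a tree. Recursive compositions of covering instances appear, for example, in Halperin and Krauthgamer [10].

The *tower* with parameters $h$ and $R$ is the following graph.

- There is a *root* copy of $Q$, and there are $R$ complete $M$-ary trees with $h$ levels. Every tree node is a copy of $Q$, called a *bag*. All copies are cliques.
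- The top bag of each tree is completely joined to the root copy.
- The children of a bag correspond to its ports. Each child is completely joined to its port.
- Every bag has $k$ further vertices, its *clients*, one per color. Each is joined to the whole bag.

In top-down order, every vertex outside the root clique has at least $\kappa$ earlier neighbors. So the tower is κ-connected. It may be padded with zero-profit vertices joined to the root copy.

Choose a tree, a branch of it and a level, uniformly and independently. Let $\mu$ be the distribution of the resulting bag. Client $q$ of bag $B$ has profit $\mu(B)/k$ for color $q$. All other profits are zero, so $U=1$.

Fix a γ-connected assignment. Let $x_q$ be the probability that the random bag has more than $s$ vertices of color $q$. Let $y_q$ be the probability that its client $q$ has color $q$. The profit is then $\frac1k\sum_qy_q$. Let $\xi_q\in\{0,1\}$ indicate whether $q$ appears in the root copy.

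**Lemma 1** *For a gadget of type $(s,\eta)$,*
$$\sum_q x_q\le \frac{|Q|}{s}\qquad\text{and}\qquad y_q\le x_q+\frac{\xi_q}{\eta h}+\frac\gamma R .$$

**Proof:** The first inequality counts the vertices of a bag.

For the second, at most $\gamma$ trees, clients included, contain a whole component of color $q$. In any other tree, every vertex of color $q$ has a path of that color to the root copy. Hence such a tree avoids $q$ if $\xi_q=0$. Also, a client in it has color $q$ only if its bag contains $q$, and a port without $q$ has no $q$ below it.

Whenever the random branch meets a bag with between $1$ and $s$ vertices of color $q$, with probability at least $\eta$ no later bag contains $q$. So the expected number of such bags on the branch is at most $1/\eta$. ∎

### 2.2 Expensive Cases

**Theorem 1** *Let $k\ge2$, $\kappa\ge\ln\ln n$ and $n/\gamma\ge\max\{C_0,(\kappa k)^4\}$.*

*(a) There is a κ-connected instance on $n$ vertices with optimum $O(\kappa/(k\Lambda))\cdot U$.*

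*(b) If $k\le\kappa$, there is one in which every γ-connected assignment loses a fraction $\Omega\big(\min\{1,\frac k\kappa(\Lambda+\ln\frac\kappa k)\}\big)$ of $U$.*

**Proof:** For an integer $1\le s\le\kappa$, let $Q$ consist of $2s$ groups of $\lceil\kappa/s\rceil$ elements. The ports are the unions of $s$ groups. Then $|Q|\le4\kappa$, $M\le4^s$, and the gadget has type $(s,1/M)$.

Put $\nu=n/\gamma$, $s=\lfloor\frac14\log_2\log_2\nu\rfloor$, $h=8Ms$ and $R=8k\gamma$. Then $s=\Theta(\Lambda)$, $s\le\kappa$ and $M^h=\nu^{o(1)}$. The tower has at most $44\gamma(\kappa k)^2M^h\le n$ vertices, and we pad it to $n$. Since $\sum_q\xi_q\le4\kappa$, Lemma 1 gives $\sum_qy_q\le5\kappa/s$. This proves (a).

For (b), also give each vertex of each bag $B$ profit $\mu(B)/|Q|$ for color 1. Now $U=2$, and the lost profit is at least
$$\sum_{q\ge2}\Big(\frac{1-y_q}{k}+\frac{s\,x_q}{4\kappa}\Big).$$
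Lemma 1 gives $y_q\le x_q+1/4$. Considering whether $x_q\le1/2$, each term is at least $\min\{1/(4k),s/(8\kappa)\}$. The lost fraction is therefore $\Omega(\min\{1,k\Lambda/\kappa\})$.

It remains to obtain the term $\frac k\kappa\ln\frac\kappa k$ when $\kappa\ge16k$. Use the same kind of gadget with $s=\lfloor\frac14\log_2(\kappa/k)\rfloor$, so that $Ms\le\kappa/k$. Take a single clique $Q$, whose vertices have profit $1/|Q|$ for color 1. For each port and color $q$, add $2\gamma$ vertices joined to that port, each with profit $1/(2\gamma kM)$ for $q$. Pad to $n$ vertices. Again $U=2$.

If a color $q\ge2$ has more than $s$ vertices in $Q$, they lose at least $s/(4\kappa)$. Otherwise some port avoids $q$, and at most $\gamma$ of its $2\gamma$ vertices for $q$ have that color. This loses $1/(2kM)\ge s/(4\kappa)$. So the lost fraction is at least $ks/(16\kappa)$. The worse of the two instances proves (b). ∎

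### 2.3 Hard Cases

**Theorem 2** *There is $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$, no randomized polynomial algorithm approximates the maximum profit within a factor $c\ln\ln n$, even if $\gamma=1$, $G$ is $k$-connected and $k\ge C_0\ln^2n$.*

**Proof:** The gadget is a covering system in the style of Lund and Yannakakis [13]. Using the symmetries of 3-coloring to obtain disjoint covers is an idea of Feige et al. [7].

For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a fraction $\varepsilon_0$ of the edges monochromatic [7]. Let $\Gamma$ be such a graph, with $N$ vertices, $N$ large.

Consider the following game. Choose $\ell$ random edges $u=(u_1,\dots,u_\ell)$ and a random end $w_i$ of each. One player sees $u$ and answers a *label* $\alpha$, consisting of a proper 3-coloring of the two ends of each $u_i$. There are $6^\ell$ labels. The other player sees $w$ and answers an element of $\{1,2,3\}^\ell$. They win if it equals the restriction $\alpha|_w$. In the negative case, Raz's parallel repetition theorem [16] bounds the winning probability by $2^{-\beta\ell}$, for a constant $\beta>0$.

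Put $a=\lfloor\frac1{20}\log_2\log_2N\rfloor$, and choose $\ell=O(\log a)$ with $2^{-\beta\ell}\le1/(64a^2)$. Let $m$ be the number of tuples $u$, and set $k=\kappa=N6^\ell$. The set $Q$ consists of $N$ copies of each pair $(u,\alpha)$, so $|Q|=km$.

There is a port for every vertex tuple $w$, every ordered pair $u,u'$ of edge tuples incident to $w$ coordinatewise, and every $D\subseteq\{1,2,3\}^\ell$. It contains all copies of
$$\{(u,\alpha):\alpha|_w\in D\}\ \cup\ \{(u',\alpha'):\alpha'|_w\notin D\}.$$
Each port has exactly $k$ elements. Build the tower with $R=a$ and $h=a/\eta$, where $\eta=2^{-8a-2}$.

*Positive case.* Fix a proper coloring of $\Gamma$. Each $\ell$-tuple of permutations of $\{1,2,3\}$ turns it into one label for every $u$. Together with the choice of a copy number, this partitions $Q$ into $k$ classes. Within a class, the labels of $u$ and $u'$ agree on $w$, so every class meets every port. Color each copy of $Q$ by these classes, and give each client its own color. All colors are connected and the profit is 1.

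*Negative case.* We claim that the gadget has type $(am,\eta)$. Given at most $am$ elements of $Q$, let $A_u$ be the set of labels appearing with $u$ among them. For a random port, $u$ and $u'$ are each uniform, by regularity. So with probability at least $1/2$, both $A_u$ and $A_{u'}$ have size at most $4a$.

Let the first player answer a random member of $A_u$. Let the second choose $u'$ at random given $w$, and answer the restriction of a random member of $A_{u'}$. This strategy shows that both lists are small and have a common restriction with probability at most $16a^22^{-\beta\ell}\le1/4$.

Hence, with probability at least $1/4$, the two sets of restrictions are disjoint and have at most $8a$ members in total. Then $D$ avoids the first and contains the second with probability at least $2^{-8a}$. This proves the claim, and Lemma 1 bounds the profit by $3/a$.

Finally, $M=(25N)^\ell2^{3^\ell}$ and $h=O(a\log^{0.4}N)$, so $\log n=O(\log^{3/2}N)$. Thus $k\ge C_0\ln^2n$ and $a=\Omega(\ln\ln n)$. In the positive case, an algorithm with expected ratio $a/6$ exceeds profit $3/a$ with probability at least $3/a$. Repeating it distinguishes the two cases in time $N^{O(\log N)}$. ∎

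## 3 A Family of Random Stars

Sampling vertices independently with probability $p$ may reduce connectivity from $\kappa$ to about $\kappa p^2$ [4]. We need a sample that behaves like $\kappa p$, so we sample stars instead.

In this section $G$ is κ-connected. We replace each edge by two opposite arcs. For arc weights $\pi$, let $\pi(S,S')$ be the weight from $S$ to $S'$, and let $\pi[S,S']=\pi(S,S')+\pi(S',S)$. We write $N(s)$ for the neighborhood of $s$.

**Lemma 2** *One can compute in polynomial time arc weights $\pi\ge0$, with $\pi(x,V)\le1$ for every vertex $x$, such that*
$$|Y|+\pi[S,S']\ge\kappa/30\tag{1}$$
*whenever $S,Y,S'$ partition $V$ and there are vertices $s,s'$ with $N(s)\subseteq S\cup Y$ and $N(s')\subseteq S'\cup Y$.*

**Proof:** We use uncrossing, as in the theory of rooted connectivity (Frank and Tardos [8]). For each vertex choose $\kappa$ outgoing arcs and give them weight $4/\kappa$. Call these weights $w_0$.

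Fix a vertex $r$. A pair $X\subseteq X^+\subseteq V\setminus\{r\}$ is *large* if $|X^+|\ge\kappa/2$. Choose arc weights $w_1\ge0$ of minimum total such that $w=w_0+w_1$ satisfies
$$f(X,X^+):=|X^+|-|X|+w(X,V\setminus X^+)\ge\kappa/2$$
for all large pairs. The choice $w_1=1$ is feasible. This is clear if $X=\emptyset$. Otherwise, each of $\kappa$ internally disjoint paths from a vertex of $X$ to $r$ contributes at least 1.

Call a large pair *tight* if equality holds. Suppose it is tight and $x\in X$. Comparing it with $(X\setminus\{x\},X^+)$ gives
$$w(x,V\setminus X^+)\le1.\tag{2}$$
In particular, $X^+$ contains at least $3\kappa/4$ of the chosen neighbors of $x$. So two tight pairs with $x$ in their inner sets have a large intersection, and also a large union. Since $f$ is submodular under componentwise intersection and union, the intersection is tight.

By minimality, every arc $(x,z)$ with $w_1(x,z)>0$ has a tight pair with $x\in X$ and $z\notin X^+$. Intersect these pairs over $z$ and apply (2). This gives $w_1(x,V)\le1$, so $w(x,V)\le5$.

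Let $\pi$ be the average of $w/5$ over all $r$. In (1) we may assume $|Y|\le\kappa/4$. If $r\in S'$, the pair $(S,S\cup Y)$ gives $w(S,S')\ge\kappa/4$. The case $r\in S$ is symmetric. At least three quarters of the vertices lie outside $Y$, so $\pi[S,S']\ge3\kappa/80\ge\kappa/30$.

Thus the required linear system is feasible. Constraints (1) are separated by a minimum cut between $N(s)$ and $N(s')$, with unit vertex capacities. The ellipsoid method finds a solution. ∎

Now let every vertex $x$ choose a state independently. With probability $1/2$ it is a *center*. With probability $\pi(x,z)/2$ it *points to* $z$. Otherwise it is idle. A *star* is a center together with all vertices pointing to it. The stars are disjoint and connected, and some vertices may lie in no star.

A *$p$-sample* contains each star independently with probability $p$. A family of stars is *dominating* if every vertex of $G$ has a neighbor in its union. It is *good* if, in addition, its union is connected. Adding stars to a good family keeps it good.

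**Lemma 3** *Over the choice of the stars and of the sample, a $p$-sample fails to be good with probability at most $3ne^{-p\kappa/800}$.*

**Proof:** We expose the sample in layers, as in [4, 5]. Give each center a uniform label in $[0,1]$. Let $W_t$ be the union of the stars with label at most $t$. Except with probability $ne^{-p\kappa/4}$, every vertex has a neighbor in $W_{p/2}$.

Let $p/2\le t\le p-1/\kappa$. Condition on $W_t$ and on the states of its vertices. The other states remain independent. Each outside vertex becomes a center of $W_{t+1/\kappa}$ with probability at least $1/(2\kappa)$. An outside vertex $u$ points to an outside vertex $v$ with probability at least $\pi(u,v)/2$.

Suppose $W_t$ is dominating but disconnected, and let $C$ be one of its components. Define three sets:

- $Y_0$ consists of the vertices adjacent both to $C$ and to another component;
- $S_0$ consists of $C$ and its remaining neighbors;
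- $S_0'$ consists of all other vertices.

The set $Y_0$ and the ends of all edges between $S_0$ and $S_0'$ lie outside $W_t$. Adding a vertex of $Y_0$, or both ends of such an edge, merges $C$ with another component.

For $v\in Y_0$ put $\varphi_v=1$. For $v\in S_0\cup S_0'$, let $\varphi_v$ be the minimum of 1 and the weight entering $v$ from the opposite set. Put $Y=\{v:\varphi_v=1\}$. Apply (1) to $S_0\setminus Y$, $Y$, $S_0'\setminus Y$, with $s\in C$ and $s'$ in another component. It gives $\sum_v\varphi_v\ge\kappa/30$.

For $\varphi_v>0$, let $E_v$ be the event that $v$ is a new center and, if $v\notin Y_0$, that some vertex of the opposite set points to it. Then
$$\Pr[E_v]\ge\frac{1-e^{-\varphi_v/2}}{2\kappa}\ge\frac{\varphi_v}{6\kappa}.$$
The indicators of the outcomes of independent choices are negatively associated, and so are increasing functions of disjoint sets of them [11]. The indicators of the $E_v$ are such functions. Hence no $E_v$ occurs with probability at most $\prod_v(1-\Pr[E_v])\le e^{-1/180}$. So $C$ merges with probability at least $1/200$.

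By domination, no new component appears. Therefore each layer multiplies the expectation of the number of components minus one by at most $1-1/400$. After $\lfloor p\kappa/2\rfloor$ layers, this expectation is at most $2ne^{-p\kappa/800}$. ∎

## 4 A Sparse Solution for a Single Color

Call a graph *$d$-robust* if it has at least $d$ vertices and remains connected after deleting any fewer than $d$. In this section $H=(W,A)$ is $d$-robust and has at most $n$ vertices.

Connecting all terminals under vertex costs carries a logarithmic factor in general (Klein and Ravi [12]). We avoid it by giving each vertex many cheap routes to more expensive vertices. The cost accounting is in the spirit of moat growing (Goemans and Williamson [9]).

**Lemma 4** *Let each vertex $v$ have cost $c_v=10^{\ell(v)}$, where the integer $\ell(v)\ge0$ is its class. Let $r$ have class 0. One can compute in polynomial time a set $F\ni r$ with $c(F)\le41c(W)/d$, and a target set $Y(x)$ for each $x\in W$, such that:*

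*(i) either $Y(x)=\{r\}$, or $Y(x)$ consists of at least $d/2$ vertices of class greater than $\ell(x)$;*

*(ii) for each $y\in Y(x)$ there is a walk from $x$ to $y$ whose vertices outside $F\cup\{y\}$ have total cost at most $400c_x$.*

**Proof:** Start with $F=\{r\}$. The *price* of a walk is the cost of its vertices outside $F$. We process the classes $j=0,1,\dots$ in order, writing $L=10^j$.

At the start of stage $j$, the set $W$ is partitioned into *nodes* of two kinds. A *plain* node is one vertex, with its own cost and capacity 1. A *block* consists of vertices of class less than $j$, and has capacity $d$ and a cost at most $L$. Any two vertices of a block are joined in $H$ by a walk whose price is at most that cost. The *mass* of a node is its capacity times its cost. Initially all nodes are plain and the total mass is $c(W)$.

Consider the quotient graph on the nodes. Every separating set in it has capacity at least $d$, since it either contains a block or separates $H$. A node is *light* if it costs at most $L$, and *heavy* otherwise. Heavy nodes are vertices of class greater than $j$. The node of $r$ is light.

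Measure distances in the subgraph of light nodes, giving edge $uv$ length $(c_u+c_v)/2\le L$. If two nodes are at distance $t$, any vertices chosen from them are joined by a walk of price at most $t+L$.

Call a set of light nodes *open* if it contains the node of $r$ or has at least $d/2$ heavy neighbors. The *ball* of a light node $u$ consists of the nodes within distance $2L$. Call $u$ an *exit* if its ball is open.

*The ball of a non-exit $u$ has mass at least $dL/2$.* For $t\in[L/2,3L/2]$, let
$$X_t=\{v:\operatorname{dist}(u,v)+c_v/2\le t\}.$$
This set contains $u$. Each light neighbor $v\notin X_t$ of $X_t$ satisfies $|t-\operatorname{dist}(u,v)|\le c_v/2$, and so lies in the ball. The neighbors of $X_t$ thus separate it from the node of $r$. Fewer than $d/2$ of them are heavy, so the light ones have capacity at least $d/2$. Integrating over $t$ proves the claim.

Choose a maximal set of non-exits at pairwise distances greater than $4L$, and call them *pivots*. Their balls are disjoint. Link two pivots if their distance is at most $9L$, and call the resulting components *groups*. For a group, let $Z$ and $Z^+$ consist of the nodes within distance $4L$ and $7L$ of its pivots, respectively. The sets $Z$ are disjoint and cover the non-exits.

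*Each $Z^+$ is open.* A light neighbor $v\notin Z$ of $Z$ is within $5L$ of the group. It must be an exit: otherwise a pivot within $4L$ of $v$ would belong to the group, giving $v\in Z$. Its open ball lies in $Z^+$. If there is no such neighbor, then $Z$ contains the node of $r$ or has at least $d$ heavy neighbors.

For each group with $g\ge40$ pivots, choose one vertex in each pivot. Join these vertices along a spanning tree of the links, and add the walks to $F$. This costs at most $10gL$.

Now let $x$ have class $j$. If $x$ is an exit, associate its ball with it. Otherwise associate the set $Z^+$ for which $x\in Z$. Every vertex in the associated set can be reached from $x$ at price at most:

- $3L$, if $x$ is an exit;
- $(4+9\cdot38+7+1)L<400L$, if the group has at most 39 pivots;
- $5L+8L$, through $F$, if the group is larger.

Let $Y(x)$ be $\{r\}$ if the associated set contains the node of $r$. Otherwise let it be the heavy neighbors of that set. Then (i) and (ii) hold.

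To finish the stage, replace $Z$ by one block of cost $10L$ for every group with $g\ge40$. Any two of its vertices are joined through $F$ at price at most $5L+5L$, as required. The total mass falls by at least $gdL/2-10dL\ge gdL/4$. So all additions to $F$ together cost at most $40c(W)/d$. Also $c_r=1\le c(W)/d$. ∎

**Lemma 5** *Let $0<\varepsilon\le1/2$, $\lambda=\Lambda+\ln(1/\varepsilon)$ and $\delta=10^5\lambda/d$. Suppose $\delta\le1/2$. In time polynomial in $n$, one can draw a set $S\subseteq W$ inducing at most $\gamma$ components such that:*

*(i) $\Pr[v\in S]\le\delta$ for every $v\in W$;*

*(ii) $\Pr[S\cap Z=\emptyset]\le\varepsilon/2$ for every $Z\subseteq W$ with $|Z|\ge d$.*

**Proof:** We first take arbitrary positive costs $c$ and draw a set satisfying (ii) and
$$\mathbb E\,c(S)\le\delta\,c(W)/3.\tag{3}$$
Scale the costs to have average 1, and round each up to a power $10^j$ with $j\ge0$. The total grows by a factor of at most 20, and some vertex $r$ has class 0. Apply Lemma 4. Let $D$ be the least integer with $10^D\ge20n/\gamma$. At most $\lfloor\gamma/10\rfloor\le\gamma-1$ vertices have class greater than $D$, and $D+2\le2e^\Lambda$.

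Let $T$ contain each vertex independently with probability $\sigma=4\lambda/d$. Going through the classes in decreasing order, call $x\in T$ *served* if $\ell(x)>D$, or $Y(x)=\{r\}$, or $Y(x)$ contains a served vertex. For each served $x$ of class at most $D$, choose a walk from Lemma 4 to $r$ or to a served target.

Take the union of $F$, the served vertices and these walks. Let $S$ consist of its components that contain $r$ or a served vertex of class greater than $D$. Then $S$ has at most $\gamma$ components and contains every served vertex. Its expected rounded cost is at most $41/d+400\sigma\le1641\lambda/d$ times the rounded total. This implies (3).

To prove (ii), let $Z_j$ be the smallest superset of $Z$ that contains $Y(x)$ whenever it contains some $x\in T$ with $\ell(x)\le j$ and $Y(x)\ne\{r\}$. The set $Z_j$ depends only on the part of $T$ in classes at most $j$.

Suppose $Z$ has no served vertex. Then neither does $Z_D$. Either $Z\cap T=\emptyset$, or $Z_D\cap T$ has a largest class $j\le D$. In the latter case $Z_j=Z_D$ has at least $d/2$ vertices of class greater than $j$, and none of them lies in $T$. For each fixed $j$, this has probability at most $(1-\sigma)^{d/2}$. Therefore
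$$\Pr[S\cap Z=\emptyset]\le(D+2)e^{-2\lambda}\le2e^{-\Lambda}\varepsilon^2\le\varepsilon/2 .$$

We obtain (i) by multiplicative weights (see [1]). Start with unit costs and make $\tau=n^2$ draws. After each draw, double the cost of every vertex drawn. If $v$ is drawn $m_v$ times, (3) gives $\mathbb E\,2^{m_v}\le ne^{\delta\tau/3}$. By Jensen's inequality, and since $\delta\ge3/n$,
$$\mathbb E\,m_v\le\frac{\ln n+\delta\tau/3}{\ln2}\le\delta\tau .$$
Output one of the $\tau$ draws uniformly at random. Property (ii) holds for each draw, so it holds for the output. ∎

## 5 An Algorithm for Many Colors

### 5.1 Disjoint Sets

Each color will draw a sample of stars, keep the part selected by Lemma 5, and return the rest. The kept stars may be strongly correlated, so they might conceivably cut the graph. We show that removing them is no worse than removing the whole sample with a small probability.

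Fix $0<\delta\le1/2$. For a family $\mathcal A$ of stars, let $u(\mathcal A)$ count the vertices with no neighbor in its union. Define
$$\Phi(\mathcal A)=\begin{cases}(\text{number of components of the union})-1&\text{if }u(\mathcal A)=0,\\ (n/\delta)\,u(\mathcal A)&\text{otherwise.}\end{cases}$$
Thus $\Phi=0$ on good families, and $1\le\Phi\le n^2/\delta$ on all others.

**Lemma 6** *Fix families $\mathcal A$ and $\mathcal R$. Let $\mathcal S\subseteq\mathcal R$ be random, containing each star with probability at most $\delta$. Then*
$$\mathbb E\,\Phi(\mathcal A\setminus\mathcal S)\le(1-2\delta)\,\Phi(\mathcal A)+2\delta\,\Phi(\mathcal A\setminus\mathcal R).$$

**Proof:** First suppose $\mathcal A\setminus\mathcal R$ is dominating. Form a graph on the components of its union. Join two components if they touch the same star of $\mathcal A\cap\mathcal R$, or two adjacent such stars. By domination, the components of this graph correspond to those of the union of $\mathcal A$. A spanning forest therefore has $\Phi(\mathcal A\setminus\mathcal R)-\Phi(\mathcal A)$ edges.

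Each forest edge relies on at most two stars, so it is destroyed with probability at most $2\delta$. Each destroyed edge adds at most one component. The inequality follows.

Now suppose $u(\mathcal A\setminus\mathcal R)\ge1$. Considering each vertex separately gives
$$\mathbb E\,u(\mathcal A\setminus\mathcal S)\le u(\mathcal A)+\delta\big(u(\mathcal A\setminus\mathcal R)-u(\mathcal A)\big).$$
If $u(\mathcal A)\ge1$, multiply by $n/\delta$. If $u(\mathcal A)=0$, then
$$\mathbb E\,\Phi(\mathcal A\setminus\mathcal S)\le n+n\,u(\mathcal A\setminus\mathcal R)\le2\delta\,\Phi(\mathcal A\setminus\mathcal R).\qquad∎$$

**Theorem 3** *Let $G$ be κ-connected with $\kappa\ge C_0\ln^2n$. Let $n^{-2}\le\varepsilon\le1/2$ and $\lambda=\Lambda+\ln(1/\varepsilon)$. A randomized polynomial algorithm finds $J=\Omega(\kappa/\lambda)$ disjoint vertex sets $S_1,\dots,S_J$, each inducing at most $\gamma$ components, such that*
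$$\Pr[\,v\text{ has a neighbor in }S_j\,]\ge1-\varepsilon\qquad\text{for all }v\text{ and }j .$$

**Proof:** We use the following algorithm.

ALGORITHM DISJOINT SETS

**Step 0** *Initialization.* Draw the stars of Section 3. Set
$$p=\kappa^{-1/2},\qquad d=\lfloor\sqrt\kappa/5000\rfloor,\qquad\delta=10^5\lambda/d,\qquad J=\lfloor1/(24\delta p)\rfloor .$$

**Step 1** *Iterations.* For $j=1,\dots,J$, draw a new $p$-sample $\mathcal R_j$ and put
$$\mathcal A_j=\mathcal R_j\setminus(\mathcal S_1\cup\dots\cup\mathcal S_{j-1}).$$
Call $\mathcal A_j$ *usable* if it remains good after deleting any fewer than $d$ stars. If it is usable, apply Lemma 5 to the adjacency graph of its stars and call the result $\mathcal S_j$. Otherwise put $\mathcal S_j=\emptyset$.

**Step 2** *Output.* Let $S_j$ be the union of $\mathcal S_j$.

Since $\lambda=O(\ln n)$ and $C_0$ is large, we have $\delta\le1/2$, $J\ge4$ and $J=\Omega(\kappa/\lambda)$. A family is usable exactly when its adjacency graph is $d$-robust and every vertex has neighbors in at least $d$ of its stars. This can be tested in polynomial time.

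By Lemma 5(ii), it suffices to show that each $\mathcal A_j$ is unusable with probability at most $\varepsilon/2$. Fix $j$, and let $\mathcal P$ be a new $(p/2)$-sample. For $i<j$, independently let $\mathcal Z_i$ be a new $p$-sample with probability $2\delta$, and the empty family otherwise. For $0\le i<j$ define
$$\mathcal P_i=\mathcal P\setminus(\mathcal S_1\cup\dots\cup\mathcal S_i\cup\mathcal Z_{i+1}\cup\dots\cup\mathcal Z_{j-1}).$$

We begin with a thinning argument of the kind used in [4, 6]. The family $\mathcal P_{j-1}$ is distributed as $\mathcal A_j$ with each star kept with probability $1/2$. If $\mathcal A_j$ is unusable, a witnessing set of fewer than $d$ stars is dropped with probability at least $2^{-d}$. Hence
$$\Pr[\mathcal A_j\text{ is unusable}]\le2^d\,\mathbb E\,\Phi(\mathcal P_{j-1}).\tag{4}$$

Next fix $1\le i<j$. Condition on the stars, on $\mathcal P$, on $\mathcal Z_{i+1},\dots,\mathcal Z_{j-1}$ and on the first $i-1$ iterations. Then $\mathcal P_i=\mathcal A\setminus\mathcal S_i$ and $\mathcal P_{i-1}=\mathcal A\setminus\mathcal Z_i$ for a fixed family $\mathcal A$. Given also $\mathcal R_i$, Lemma 5(i) lets us apply Lemma 6. Averaging over $\mathcal R_i$ gives
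$$\mathbb E\,\Phi(\mathcal A\setminus\mathcal S_i)\le(1-2\delta)\Phi(\mathcal A)+2\delta\,\mathbb E\,\Phi(\mathcal A\setminus\mathcal R_i)=\mathbb E\,\Phi(\mathcal A\setminus\mathcal Z_i).$$
It follows that
$$\mathbb E\,\Phi(\mathcal P_{j-1})\le\mathbb E\,\Phi(\mathcal P_0).\tag{5}$$

Finally, let $X$ count the indices $i$ for which $\mathcal Z_i$ was chosen to be a sample. It is binomial with mean at most $1/(12p)$. Chernoff's bound gives $\Pr[X\ge1/(2p)]\le2^{-1/(2p)}$. Given any smaller value of $X$, the family $\mathcal P_0$ is a sample of rate $(p/2)(1-p)^X\ge p/4$.

Combining (4), (5) and Lemma 3, and using $1/\delta\le n$, we get
$$\Pr[\mathcal A_j\text{ is unusable}]\le2^dn^3\Big(3ne^{-\sqrt\kappa/3200}+2^{-\sqrt\kappa/2}\Big)\le4n^4e^{-\sqrt\kappa/6000}\le\frac1{2n^2}.\qquad∎$$

### 5.2 Assignments

**Theorem 4** *Let $G$ be κ-connected with $\kappa\ge C_0\ln^2n$. For any nonnegative profits, a γ-connected assignment can be found in randomized polynomial time with expected profit:*

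*(a) $\Omega(\min\{1,\kappa/(k\Lambda)\})\cdot U$;*

*(b) at least $\big(1-O(\frac k\kappa(\Lambda+\ln\frac\kappa k))\big)\cdot U$, if $k\le\kappa$.*

**Proof:** Fix a most profitable color for each vertex, and call it the vertex's *favorite*. Apply Theorem 3 and take $1\le k'\le\min\{k,J\}$. Select the $k'$ colors that contribute most to $U$ as favorites. Give them $k'$ distinct sets $S_j$, with indices chosen uniformly at random.

An uncolored vertex takes its favorite if it has a neighbor in the set given to that color. The remaining vertices, one at a time, copy the color of an already colored neighbor. If all the chosen sets are empty, use color 1 everywhere. No color has more than $\gamma$ components.

The sets $S_j$ are disjoint, so a vertex lies in a chosen set with probability at most $k'/J$. If its favorite was selected, it receives that color with probability at least $1-k'/J-\varepsilon$. The expected profit is therefore at least
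$$\frac{k'}k\Big(1-\frac{k'}J-\varepsilon\Big)U .$$

For (a), take $\varepsilon=1/4$ and $k'=\min\{k,\lfloor J/4\rfloor\}$. For (b), take $\varepsilon=k/(2\kappa)$ and $k'=k$. If $k>J$, the bound in (b) is nonpositive for a suitable constant, and any feasible assignment meets it. ∎

The hypothesis $\kappa\ge C_0\ln^2n$ enters through Theorem 3, where both $p\kappa$ and $1/p$ must be at least of order $\ln n$. Theorem 1 already applies at $\kappa\ge\ln\ln n$. We do not know whether its bounds remain tight below connectivity of order $\ln^2n$.
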